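# Limits of Local Adaptivity in Federated Learning: Round Lower Bounds for Nearly Diagonal Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive client optimizers are expected to save communication in federated learning because they reduce the effective condition number of each local objective. We show that even an almost perfect reduction need not lead to few rounds. Consider two strongly convex clients with condition number $K$. Suppose that, at every point, each client has a diagonal pre-conditioner that lowers the condition number of its Hessian to $\kappa>1$. Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For large $K$ and small $\epsilon$, every protocol needs $\Omega(K^{\rho/2}\log(1/\epsilon))$ rounds in the worst case to reach squared error $\epsilon$. The protocol may use unlimited local computation and arbitrary $B$-bit messages, provided that the dimension is at least $(K/\epsilon)^{O(1/\rho)}\log B$. For $\kappa\ge\ln^2K$, the bound matches accelerated gradient descent with no local steps and no adaptivity, up to a constant factor. In contrast, the dependence on $K$ is logarithmic if the pre-conditioners are either constant in space or common to all clients.

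## 1 Introduction

In federated learning (FL), a server and a group of clients train one model while the data stay on the clients. Communication rounds are expensive, so FedAvg [2] lets each client do substantial work between them. The FedOpt framework [3] allows different optimizers for the local work and for the server update.

Wang et al. [1] studied adaptive optimizers, such as AdaGrad and Adam, on the client side. Their proposal has two features. Each client builds its own diagonal pre-conditioner, because the local objectives have different geometries. Each client also rebuilds it in every round, because a pre-conditioner computed at one model can be stale at the next. They found that local adaptivity can speed up convergence, but towards a point other than the global minimizer, and they designed corrections for this bias. Their guarantee for the corrected method has the same order as the guarantee without adaptivity.

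This leaves the question that motivated their work: *if local adaptivity makes every client's problem well conditioned, can the true minimizer be found in few rounds?* We give local adaptivity its best chance. A good diagonal pre-conditioner exists at every point, each client knows its whole objective, and local computation is free. In the worst case and in high dimension, the answer is still no. Our contributions are the following.

1. For every $\kappa>1$ and all large $K$, we construct two clients whose Hessians have condition number at most $K$ before diagonal scaling, and at most $\kappa$ after it, at every point. Any protocol with bounded messages needs $\Omega(K^{\rho/2}\log(1/\epsilon))$ rounds on such clients in high dimension (Theorem 1). This covers every client optimizer, server optimizer and correction technique.

2. When $\kappa\ge\ln^2K$, the round complexity in high dimension is $\Theta(\sqrt K\log(1/\epsilon))$ (Corollary 1). An exponential reduction of the pointwise condition number then saves at most a constant factor.

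3. We locate the cause. If the pre-conditioners depend only on the client, or only on the position, then known methods need $\mathrm{poly}(\kappa)\log(K/\epsilon)$ rounds (Proposition 1). The difficulty comes from combining the two features of the proposal in [1].

**Related Works.** Guarantees for locally adaptive methods are known under interpolation [13] and for homogeneous data [14]. Liu et al. [15] study the disagreement between local pre-conditioners and propose to align them. The bias of local updates is analyzed in [10, 11], and M. Wang [12] characterizes its trade-off with conditioning for a specified class of updates on quadratics. Work on optimal diagonal pre-conditioning [16, 17] competes with one fixed matrix.

Lower bounds of order $\sqrt K\log(1/\epsilon)$ for distributed optimization go back to Arjevani and Shamir [4]. Their bound and its relatives [5, 6] restrict the operations or the oracle available to the clients. Bounds for unrestricted protocols include results on total communication [7, 8], on a single round [4], and on low-dimensional linear programs [9]. We know of no earlier round lower bound for unrestricted protocols on clients with nearly diagonal Hessians. Section 4 gives a closer comparison and credits the tools that we borrow.

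## 2 Preliminaries

**The Federated Learning Setup.** Client $i$ holds $F_i:\mathbb R^d\to\mathbb R$ and has a known weight $w_i>0$, with $\sum_iw_i=1$. The goal is to approximate the minimizer $x^*$ of $F=\sum_iw_iF_i$. All norms are Euclidean.

**Assumption 1 (Smoothness and Strong Convexity).** Each $F_i$ is twice continuously differentiable, and $I\preceq\nabla^2F_i(x)\preceq KI$ for all $x$. Moreover, $\|x^*\|\le1$ and $\|\nabla F_i(0)\|\le2K$.

The last two conditions fix the scale of the problem, so that messages of finite precision make sense.

**Assumption 2 (Pointwise Diagonal Pre-conditioners).** For every $i$ and $x$, there is a diagonal matrix $D_i(x)\succ0$ such that
$$D_i(x)\preceq\nabla^2F_i(x)\preceq\kappa D_i(x).$$

The matrix $D_i(x)^{-1}$ is what an ideal adaptive client optimizer would use at $x$, and $\kappa$ is the effective local condition number.

**Protocol View of FedOpt.** To cover all optimizers and corrections at once, we restrict only the communication.

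**Definition 1 (Protocol).** An $(R,B)$-protocol runs for $R$ rounds. In each round, all clients simultaneously send $B$ bits each. A message is an arbitrary function of the sender's entire objective, of all messages from earlier rounds, and of a shared random seed. The output $\hat x$ is a function of all messages and the seed. The protocol is *$\epsilon$-accurate* on a class of problems if $\mathbb E\|\hat x-x^*\|^2\le\epsilon$ for every problem in the class.

Clients may thus solve local problems exactly and keep any state. With $B$ polynomial in $d$, they may send pre-conditioners, correction matrices, control variates or full Hessians.

## 3 When Local Pre-conditioners Can Be Combined

We first record what known methods achieve. They are Nesterov's method [24], its version with a fixed matrix (see [18] for distributed uses of such matrices), and pre-conditioning by one client's objective [19, 20, 21].

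**Proposition 1 (Baselines).** Let Assumptions 1 and 2 hold with $\kappa\le K$, and let $0<\epsilon\le1/2$. There are $\epsilon$-accurate protocols with $B=O(dR\log(dK/\epsilon))$ and the following numbers of rounds.

- (a) In general, $R=O(\sqrt K\log(1/\epsilon))$.
- (b) If $D_i(x)$ does not depend on $x$, then $R=O(\sqrt\kappa\log(K/\epsilon))$.
- (c) If $D_i(x)$ does not depend on $i$, then $R=O(\kappa^2\log(K/\epsilon))$.

The proof is in Appendix C.

**Challenge: Pre-conditioners That Depend on Both Client and Position.** It is tempting to expect a similar bound in general. At each point, the matrix $\sum_iw_iD_i(x)$ pre-conditions $\nabla^2F(x)$ to condition number $\kappa$. It has the form of the global correction of [1], and it takes one round to compute. The obstacle is that it may be valid only near $x$. The next section shows that no other way of combining local information avoids this obstacle.

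## 4 Effects of Position-Dependent Pre-conditioners on Convergence and Consistency

**Theorem 1 (Round Lower Bound).** There is an absolute constant $C$ with the following property. Let $\kappa>1$, and suppose that
$$N:=\Big(\frac K{12}\Big)^{\rho/2}\ge2,\qquad\text{where }\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Let $0<\epsilon<1/40$, $B\ge2$ and $d\ge(K/\epsilon)^{C/\rho}\log_2B$. If an $(R,B)$-protocol for two clients of equal weight is $\epsilon$-accurate under Assumptions 1 and 2, then
$$R\ \ge\ \frac N4\ln\frac1{40\epsilon}-2.\tag{1}$$
This remains true if the objectives are required to be infinitely differentiable.

**Good Local Conditioning Need Not Give Fast Global Convergence.** The exponent of $K$ in (1) is positive for every $\kappa>1$. It equals $1/6$ at $\kappa=4$ and $1/4$ at $\kappa=9$, and it tends to $1/2$ as $\kappa$ grows. Hence no bound of the form $f(\kappa)\,\mathrm{polylog}(dK/\epsilon)$ is possible with messages of polynomial size. Once $\kappa$ is polylogarithmic in $K$, the lower bound is tight.

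**Corollary 1 (Optimality of Non-adaptive Acceleration).** There is an absolute constant $C'$ with the following property. Let $K\ge400$, $\ln^2K\le\kappa\le K$, $0<\epsilon\le1/1600$, $d\ge(K/\epsilon)^{C'}$ and $d^2\le B\le2^{\sqrt d}$. For two clients of equal weight under Assumptions 1 and 2, the least number of rounds of an $\epsilon$-accurate protocol is
$$\Theta\big(\sqrt K\log(1/\epsilon)\big).$$

The table compares the cases at $\kappa=\ln^2K$ and $\epsilon=1/1600$.

| Pre-conditioner depends on | Rounds |
|---|---|
| the client only | $O(\log^2K)$ |
| the position only | $O(\log^5K)$ |
| both | $\Theta(\sqrt K)$ |

Corollary 1 also bears on stale optimizer states. When $\kappa\le K$, our hard objectives admit pre-conditioners whose entries vary by at most a factor $S=K/\kappa$ (Lemma 1). Whenever the entries vary by at most $S$, replacing each entry by its infimum over $x$ gives a constant pre-conditioner with condition number $\kappa S$. Proposition 1(b) then gives $\widetilde O(\sqrt{\kappa S})$ rounds. In the regime of Corollary 1, tracking the pre-conditioners perfectly cannot improve the factor $\sqrt{\kappa S}$.

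**The Minimizer Inconsistency Problem.** Take $\epsilon=1/100$ in Theorem 1. Suppose that a method converges quickly to some point $\tilde x$ on every problem, in the sense that $\mathbb E\|\hat x-\tilde x\|^2\le10^{-4}$ after $R\le N/8-2$ rounds. By (1) and the triangle inequality, there is a problem on which
$$\big(\mathbb E\|\tilde x-x^*\|^2\big)^{1/2}\ge0.09.$$
The initial distance to $x^*$ is at most one, so this is a constant bias. On this class, a correction can remove the bias only by giving up the fast convergence.

**Connections with Previous Works on Lower Bounds.** The hard objectives of [4] are quadratic. Their Hessians are constant, so they become easy under Assumption 2 with small $\kappa$, by Proposition 1(b). Arjevani and Shamir also ask for multi-round lower bounds with no structural assumption on the algorithm. Theorem 1 is of this kind, but its main content is that the bound survives Assumption 2. Position-dependent geometry is known to obstruct acceleration under relative smoothness [22, 23]. Those results count gradient queries, which are free here.

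We borrow four tools:

- the chain quadratic of Nesterov [24], which [4] splits between two machines;
- the pointer-chasing argument of Nisan and Wigderson [25] (see also [26]);
- the storage of many bits in a convex function through a maximum over a code, as in Feldman [27];
- the smoothing of a maximum by a concave term in the dual variable [28].

Our smoothing uses powers, in the spirit of $p$-convex and $q$-concave renormings of Banach lattices [29]. The new step is to represent the chain as a flow with a power cost. This keeps every Hessian nearly diagonal and preserves the $\rho$-th power of the chain's condition number.

## 5 Construction of the Hard Objectives

**Example for Theorem 1.** Let $\theta=\kappa^{-1/2}$, so that $\rho=(1-\theta)/(1+\theta)$. For $c,y\ge0$, define
$$\gamma(c,y)=-\frac{c^{1+\theta}y^{1-\theta}}{1-\theta}.$$
This function is concave in $c$ and convex in $y$. For $c,y,\lambda>0$, it satisfies
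$$\gamma_{cy}^2=(\kappa-1)\,\gamma_{yy}\,|\gamma_{cc}|,\qquad \min_{y\ge0}\Big\{\gamma(c,y)+\frac\lambda2y^2\Big\}=-\frac{c^2}{2\rho\lambda^\rho}.\tag{2}$$

Consider $\max_c\sum_j\gamma(c_j,y_j)$, with the maximum taken over a convex set. The first identity keeps its Hessian within a factor $\kappa$ of a diagonal matrix, however complicated the set is. The second identity says that a coordinate with curvature $\lambda$ acts on the flow $c_j$ as a resistor of size proportional to $\lambda^{-\rho}$.

We arrange a long line of resistors of size $K^{-\rho}$, with leaks through resistors of size one. The flow then travels about $K^{\rho/2}$ steps, and the minimizer reveals its route. Each client knows only every other step of the route.

**Parameters.** Given $R$ and the parameters of Theorem 1, let $T$ be the even number in $\{R+1,R+2\}$. Set
$$L=\frac K3,\qquad a=\frac\rho3,\qquad \eta=\Big(\frac{\epsilon}{2500K^2}\Big)^{1/a},$$
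$$n=(512T^3B)^2,\qquad q=\lceil2/\eta\rceil,\qquad s=\lceil4\eta^{-2}\ln n\rceil.$$
The condition $N\ge2$ means that $K\ge12\cdot4^{1/\rho}$. In particular, $L\ge16$ and $1/\rho\le K$.

**Blocks and Halves.** Fix words $\alpha_1,\dots,\alpha_n\in[q]^s$ and $\beta_1,\dots,\beta_n\in\{\pm\}^s$ with two properties:

- any two of the $\alpha$'s agree in at most $\eta s$ positions;
- any two of the $\beta$'s agree in at most $(1+\eta)s/2$ positions.

Such words exist. For uniformly random words, Hoeffding's inequality bounds the probability of each of the $n(n-1)$ possible violations by $e^{-s\eta^2/2}\le n^{-2}$.

Index $2Tsq$ of the coordinates by $[T]\times[s]\times[q]\times\{\pm\}$, and call the first index the *layer*. For $t\in[T]$ and $u,v\in[n]$, define a *block* and one of its *halves* by
$$S_t(u)=\{(t,i,\alpha_u(i),\pm):i\in[s]\},\qquad H_t(u,v)=\{(t,i,\alpha_u(i),\beta_v(i)):i\in[s]\}.$$
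They have $2s$ and $s$ elements. For $u'\ne u$, $v'\ne v$ and any $v''$,
$$\begin{gathered}|S_t(u')\cap S_t(u)|\le2\eta s,\qquad |H_t(u',v'')\cap S_t(u)|\le\eta s,\\ |H_t(u,v')\setminus H_t(u,v)|\ge(1-\eta)s/2.\end{gathered}\tag{3}$$

**The Clients' Data.** Client 1 holds tables $f_1,\dots,f_T:[n]\to[n]$, and client 2 holds tables $g_1,\dots,g_T:[n]\to[n]$. Together they determine the *true path*
$$u_1=1,\qquad v_t=f_t(u_t),\qquad u_{t+1}=g_t(v_t).$$
We call $P_t=H_t(u_t,v_t)$ the *stiff half* of layer $t$, and $Q_t=S_t(u_t)\setminus P_t$ its *soft half*.

Each client turns its tables into a list of at most $n^T$ vectors in $[0,1]^d$. The list $\mathcal B_1$ of client 1 consists of the vectors
$$\sum_{t=1}^T\mathbf 1_{H_t(\bar u_t,f_t(\bar u_t))},\qquad(\bar u_1,\dots,\bar u_T)\in[n]^T.$$
The list $\mathcal B_2$ of client 2 consists of the *routes*
$$\sum_{k<t}\mathbf 1_{H_k(\bar u_k,\bar v_k)}+\frac12\mathbf 1_{S_t(\bar u_t)},\qquad t\in[T],\quad(\bar v_1,\dots,\bar v_{t-1})\in[n]^{t-1},\tag{4}$$
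where $\bar u_1=1$ and $\bar u_{k+1}=g_k(\bar v_k)$. A route crosses one half in each layer before $t$, and then stops by spreading over a whole block.

**The Local Objectives.** For a list $\mathcal B=(b_1,\dots,b_m)$, let $J$ be the union of the supports of its vectors. For a function $\Gamma$ of two real variables, define
$$G_{\Gamma,\mathcal B}(x)=\max_{\omega}\Big\{\sum_{j\in J}\Gamma\big(c_j(\omega),x_j\big)-\tau\sum_k\omega_k\ln\omega_k\Big\},\qquad c(\omega)=\sum_k\omega_kb_k.\tag{5}$$
Here $\omega$ ranges over the probability simplex, and $\tau=\eta s/(T\ln n)$. The entropy term lies in $[0,\eta s]$ and serves only to make the function smooth. We use
$$\Gamma_1(c,x)=\frac L2c^ax^2,\qquad\Gamma_2(c,x)=\min_{y\ge0}\Big\{\gamma(c,y)+\frac L2(x-y)^2\Big\},$$
and set
$$F_i(x)=\frac12\|x\|^2+G_i(x),\qquad G_i=G_{\Gamma_i,\mathcal B_i},\qquad i=1,2.\tag{6}$$

Theorem 1 rests on three lemmas. The first says that the objectives have the required geometry.

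**Lemma 1 (Nearly Diagonal Hessians).** The functions (6) are infinitely differentiable. They satisfy $I\preceq\nabla^2F_i\preceq KI$ and Assumption 2. If $\kappa\le K$, one can take $I\preceq D_i(x)\preceq(K/\kappa)I$.

The second says that their joint minimizer decays slowly along the true path.

**Lemma 2 (Location of the Minimizer).** There are numbers $\xi_t\ge\xi'_t>0$, independent of the tables, with the following property. Let $x^\circ$ equal $\xi_t$ on $Q_t$, $\xi_t'$ on $P_t$, and zero elsewhere. Then the minimizer $x^*$ of $F_1+F_2$ satisfies
$$\|x^*-x^\circ\|^2\le\frac\epsilon{250}\|x^\circ\|^2,\tag{7}$$
and
$$s\sum_{t>T/2}\xi_t^2\ \ge\ \frac1{16}e^{-4T/N}\|x^\circ\|^2.\tag{8}$$

The third says that $R$ rounds do not reveal the second half of the path.

**Lemma 3 (Pointer Chasing).** Let all table entries be independent and uniform, and let $\mathcal T$ be the transcript of a deterministic $(R,B)$-protocol. For $T/2<t\le T$, the expected total variation distance between the law of $u_t$ given $\mathcal T$ and the uniform law is at most $1/8$.

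Lemma 1 is proved in Appendix A. The other two lemmas and Theorem 1 are proved in Appendix B.

## 6 Conclusions

A client may have an almost perfect diagonal pre-conditioner at every point, and exact federated optimization may still take polynomially many rounds. For $\kappa\ge\ln^2K$, no method improves on non-adaptive acceleration by more than a constant factor in high dimension. A guarantee with only logarithmic dependence on $K$ therefore needs an additional assumption, for example on how the pre-conditioners vary across positions or clients.

The result is a worst-case statement about synthetic objectives, and it does not contradict the empirical gains in [1]. For fixed $\kappa$, we have not shown that the exponent $\rho/2$ is optimal. The upper bound given here has exponent $1/2$.

## A Justification of the Assumptions for the Hard Objectives

### A.1 A Useful Lemma

**Lemma 4.** Let $\Gamma(c,x)$ be continuous on $[0,\infty)\times\mathbb R$, concave in $c$, and infinitely differentiable for $c>0$. Define
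$$U(c,x)=\sup_{e\in\mathbb R}\big\{\Gamma_{xx}+2\Gamma_{xc}e+\Gamma_{cc}e^2\big\}.$$
Then the function $G$ in (5) is infinitely differentiable. For all $x,h\in\mathbb R^d$,
$$\sum_{j\in J}\Gamma_{xx}(c_j,x_j)h_j^2\ \le\ h^\top\nabla^2G(x)h\ \le\ \sum_{j\in J}U(c_j,x_j)h_j^2,$$
where $c_j\in(0,1]$ is the value of $c_j(\omega)$ at the maximizer.

*Proof.* The objective in (5) is continuous and strictly concave in $\omega$, so it has a unique maximizer.

The maximizer lies in the relative interior of the simplex. Indeed, move a fraction $t$ of the way from a boundary point to the barycenter. By concavity, the first sum loses at most $O(t)$, while the entropy gains an amount of order $t\ln(1/t)$. In particular, $c_j>0$ for all $j\in J$.

In the interior, the objective is smooth and its Hessian in $\omega$ is negative definite. By the implicit function theorem, the maximizer and $G$ are smooth in $x$. The Hessian of $G$ is the Schur complement
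$$h^\top\nabla^2G(x)h=\max_{\delta:\ \sum_k\delta_k=0}\Big\{\sum_{j\in J}\big[\Gamma_{xx}h_j^2+2\Gamma_{xc}h_je_j+\Gamma_{cc}e_j^2\big]-\tau\sum_k\frac{\delta_k^2}{\omega_k}\Big\},$$
where $e=\sum_k\delta_kb_k$ and the derivatives are taken at $(c_j,x_j)$. Taking $\delta=0$ gives the lower bound. Dropping the last sum and maximizing over each $e_j$ separately gives the upper bound. ∎

### A.2 Proof of Lemma 1

We show that both $\Gamma_1$ and $\Gamma_2$ satisfy
$$\Gamma_{xx}\ge0,\qquad U\le\min\{\kappa\Gamma_{xx},\,2L\}\qquad\text{for }0<c\le1.\tag{9}$$

**Client 1.** For $\Gamma=\Gamma_1$, we have
$$\Gamma_{xx}=Lc^a,\qquad\Gamma_{xc}=Lac^{a-1}x,\qquad\Gamma_{cc}=-\tfrac L2a(1-a)c^{a-2}x^2.$$
Hence $U\le\frac{1+a}{1-a}Lc^a$. Since $a=\rho/3$, the factor $\frac{1+a}{1-a}$ is at most $2$ and at most $\frac{1+\rho}{1-\rho}=\sqrt\kappa$. This gives (9).

**Client 2.** The second derivatives of $\gamma$ are
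$$\gamma_{yy}=\theta c^{1+\theta}y^{-1-\theta},\qquad\gamma_{cy}=-(1+\theta)c^\theta y^{-\theta},\qquad\gamma_{cc}=-\frac{\theta(1+\theta)}{1-\theta}c^{\theta-1}y^{1-\theta}.$$
Thus $\gamma_{cy}^2/(\gamma_{yy}|\gamma_{cc}|)=(1-\theta^2)/\theta^2=\kappa-1$, as stated in (2). It follows that, for all real $z$ and $e$,
$$\gamma_{yy}z^2+2\gamma_{cy}ze+\gamma_{cc}e^2\le\kappa\gamma_{yy}z^2.$$

The function $\Gamma=\Gamma_2$ is continuous, and it is concave in $c$ as a minimum of concave functions. For $c>0$, the minimizing $y$ is unique. It is positive because $\gamma_y\to-\infty$ as $y\downarrow0$. So $\Gamma$ is smooth for $c>0$, and
$$\begin{aligned}\Gamma_{xx}+2\Gamma_{xc}e+\Gamma_{cc}e^2&=\min_z\big\{\gamma_{yy}z^2+2\gamma_{cy}ze+\gamma_{cc}e^2+L(1-z)^2\big\}\\&\le\Big(\frac1{\kappa\gamma_{yy}}+\frac1L\Big)^{-1}.\end{aligned}$$
At $e=0$, the equality gives $\Gamma_{xx}=(1/\gamma_{yy}+1/L)^{-1}$. This proves (9).

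**The Pre-conditioners.** Let $D_i(x)$ have entries $1+\Gamma_{xx}(c_j,x_j)$ for $j\in J$, and $1$ elsewhere. By Lemma 4, (9) and $1+2L\le K$,
$$I\preceq D_i(x)\preceq\nabla^2F_i(x)\preceq\min\{\kappa D_i(x),KI\},$$
where the minimum is entrywise. If $\kappa\le K$, we may replace $D_i(x)$ by $\min\{D_i(x),(K/\kappa)I\}$. ∎

## B Proof of Theorem 1

### B.1 Proof of Lemma 2

We guess the optimal flow and use it to build a separable lower bound on $F_1+F_2$. We then show that this bound is almost attained at its own minimizer.

**The Flow.** Define
$$\lambda_Q=\Big(\frac12+\frac1L\Big)^{-1},\quad\lambda_P=\Big(\frac1{L+2}+\frac1L\Big)^{-1},\quad\nu=\Big(\frac{\lambda_P}{\lambda_Q}\Big)^{\rho/2},\quad r=\frac{\nu-1}{\nu+1}.$$
Since $1\le\lambda_Q\le2$ and $L/2\le\lambda_P\le L$, we have $2\le N\le\nu\le\sqrt L$. Also,
$$\ln\frac1r\le\frac2{\nu-1}\le\frac4N.\tag{10}$$

Let $Z=1-r^{2T}$ and $\phi_t=(r^{t-1}-r^{2T+1-t})/Z$. These numbers decrease from $\phi_1=1$ to $\phi_{T+1}=0$. Let $b^{(t)}$ be the route (4) that follows the true path and stops in layer $t$. We guess the flow
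$$c^\circ=\sum_{t=1}^T(\phi_t-\phi_{t+1})\,b^{(t)},$$
which lies in the convex hull of $\mathcal B_2$. Its support is $\mathcal S=\bigcup_tS_t(u_t)$. Its values on $Q_t$ and $P_t$ are
$$\begin{aligned}c_t^Q&=\frac{\phi_t-\phi_{t+1}}2=\frac{1-r}{2Z}\big(r^{t-1}+r^{2T-t}\big),\\ c_t^P&=\frac{\phi_t+\phi_{t+1}}2=\frac{\nu(1-r)}{2Z}\big(r^{t-1}-r^{2T-t}\big),\end{aligned}\tag{11}$$
where we used $1+r=\nu(1-r)$.

**A Separable Lower Bound.** Let $\sigma_j=L+2$ on $\bigcup_tP_t$, and $\sigma_j=2$ elsewhere. In $G_1$, put all weight on the vector $\sum_t\mathbf 1_{P_t}$. In $G_2$, use the weights that give $c^\circ$. The entropy terms and $\Gamma_2(0,\cdot)$ are nonnegative. Hence, for all $x$,
$$F_1(x)+F_2(x)\ \ge\ \mathcal M(x):=\sum_j\frac{\sigma_j}2x_j^2+\sum_{j\in\mathcal S}\Gamma_2(c_j^\circ,x_j).\tag{12}$$

The function $\mathcal M$ is $2$-strongly convex. Let $x^\circ$ be its minimizer, which vanishes outside $\mathcal S$. For $j\in\mathcal S$, let $\lambda_j=(1/\sigma_j+1/L)^{-1}$, which is $\lambda_Q$ or $\lambda_P$. We minimize
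$$\frac{\sigma_j}2x^2+\frac L2(x-y)^2+\gamma(c_j^\circ,y)$$
over $x$ and then over $y$. The optimality conditions are $x=\lambda_jy/\sigma_j$ and $\lambda_jy=(c_j^\circ)^{1+\theta}y^{-\theta}$. Since $1/(1+\theta)=(1+\rho)/2$, the solution is
$$y_j=c_j^\circ\lambda_j^{-(1+\rho)/2},\qquad x_j^\circ=\frac{c_j^\circ\lambda_j^{(1-\rho)/2}}{\sigma_j}.\tag{13}$$

Let $\xi_t$ and $\xi_t'$ be the values of $x^\circ$ on $Q_t$ and $P_t$. They are positive and independent of the tables. By (11) and (13),
$$\frac{\xi_t'}{\xi_t}\le\nu\Big(\frac{\lambda_P}{\lambda_Q}\Big)^{(1-\rho)/2}\frac2{L+2}\le\frac{2\sqrt L}{L+2}\le1.$$
We also have $\xi_1\ge c_1^Q/2\ge\frac1{2(\nu+1)}\ge\frac1{3\nu}$. Therefore
$$s\le9\nu^2\|x^\circ\|^2\le3K\|x^\circ\|^2.\tag{14}$$

**Slow Decay.** By (11) and (13), there is $\xi>0$ such that $\xi r^{t-1}\le\xi_t\le2\xi r^{t-1}$ for all $t\le T$. Hence
$$\|x^\circ\|^2\le2s\sum_{t\le T}\xi_t^2\le16s\xi^2\sum_{t\le T/2}r^{2(t-1)}\le16r^{-T}s\sum_{t>T/2}\xi_t^2.$$
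Together with (10), this proves (8).

**Client 1 at $x^\circ$.** Every vector of $\mathcal B_1$ has at most $\eta s$ nonzero entries in $Q_t$. It has none if $\bar u_t=u_t$, and (3) applies otherwise. For any $c$ in the convex hull of $\mathcal B_1$, Jensen's inequality then gives $\sum_{j\in Q_t}c_j^a\le\eta^as$. On $P_t$ we use $c_j\le1$. This yields
$$G_1(x^\circ)\le\frac L2\sum_t\sum_{j\in P_t}(x_j^\circ)^2+\frac L2\eta^a\|x^\circ\|^2+\eta s.\tag{15}$$

**Client 2 at $x^\circ$.** Give each coordinate $j\in\mathcal S$ the *length*
$$\ell_j=-\partial_c\Gamma_2(c_j^\circ,x_j^\circ)=\frac1\rho(c_j^\circ)^\theta y_j^{1-\theta}=\frac{c_j^\circ}{\rho\lambda_j^\rho}\le\frac1\rho.$$
Set $\ell_j=0$ outside $\mathcal S$. By (11), there is $\Lambda>0$ such that the lengths on $Q_t$ and $P_t$ are
$$\ell_t^Q=\Lambda\big(r^{t-1}+r^{2T-t}\big),\qquad\ell_t^P=\frac\Lambda\nu\big(r^{t-1}-r^{2T-t}\big).$$
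In particular, $\ell_t^Q\ge\ell_t^P\ge0$. The identity $(1+1/\nu)r=1-1/\nu$ gives
$$\ell_t^Q-\ell_t^P=\ell_{t+1}^Q+\ell_{t+1}^P\qquad\text{for }t<T.\tag{16}$$

The length of the route $b^{(t)}$ is
$$\langle\ell,b^{(t)}\rangle=s\sum_{k<t}\ell_k^P+\frac s2\big(\ell_t^P+\ell_t^Q\big).$$
By (16), this does not depend on $t$. So it equals $\langle\ell,c^\circ\rangle$.

Now let $b$ be any other route. It has a first layer $k$ with $\bar v_k\ne v_k$, and in that layer $\bar u_k=u_k$. By (3), at least $(1-\eta)s/2$ of the $s$ coordinates of $H_k(u_k,\bar v_k)$ lie in $Q_k$. The rest lie in $P_k$. The contribution of layer $k$ to $\langle\ell,b\rangle$ is therefore at least
$$s\ell_k^P+\frac{(1-\eta)s}2\big(\ell_k^Q-\ell_k^P\big)\ \ge\ \frac s2\big(\ell_k^P+\ell_k^Q\big)-\frac{\eta s}\rho.$$
Earlier layers contribute as they do for $b^{(k)}$, and later layers contribute a nonnegative amount. Thus every $c$ in the convex hull of $\mathcal B_2$ satisfies
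$$\langle\ell,c-c^\circ\rangle\ge-\eta s/\rho.$$

For $j\in\mathcal S$, concavity gives $\Gamma_2(c_j,x_j^\circ)\le\Gamma_2(c_j^\circ,x_j^\circ)-\ell_j(c_j-c_j^\circ)$. For $j\notin\mathcal S$, we have $\Gamma_2(c_j,0)\le0$, by taking $y=0$. Summing and adding the entropy term, we obtain
$$G_2(x^\circ)\le\sum_{j\in\mathcal S}\Gamma_2(c_j^\circ,x_j^\circ)+\frac{\eta s}\rho+\eta s.\tag{17}$$

**Distance to the Minimizer.** Strong convexity of $\mathcal M$, (12), (15) and (17) give
$$\begin{aligned}\|x^*-x^\circ\|^2&\le\mathcal M(x^*)-\mathcal M(x^\circ)\\&\le(F_1+F_2)(x^\circ)-\mathcal M(x^\circ)\\&\le\frac L2\eta^a\|x^\circ\|^2+\frac{3\eta s}\rho.\end{aligned}$$
By (14), $1/\rho\le K$ and $\eta\le\eta^a$, the last expression is at most $10K^2\eta^a\|x^\circ\|^2=\epsilon\|x^\circ\|^2/250$. This proves (7). ∎

### B.2 Proof of Lemma 3

We adapt the argument of [25] to simultaneous messages. Write $(\pi_1,\pi_2,\dots,\pi_{2T})=(f_1,g_1,\dots,f_T,g_T)$. Let $z_0=1$ and $z_j=\pi_j(z_{j-1})$, so that $u_t=z_{2t-2}$. Extend the protocol by rounds with empty messages.

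Let $\mathcal E_j$ consist of $z_1,\dots,z_j$ and all messages of the first $j$ rounds. Each value of $\mathcal E_j$ is described by one condition on the tables of client 1 and one condition on the tables of client 2. Hence the two clients' tables remain independent given $\mathcal E_j$.

Let $\delta_j$ be the expected total variation distance between the law of $z_{j+1}$ given $\mathcal E_j$ and the uniform law. Then $\delta_0=0$.

Fix $1\le j<2T$. Call the owner of $\pi_j$ the first client, and the owner of $\pi_{j+1}$ the second. Let $Y$ consist of $\mathcal E_{j-1}$ and the second client's message in round $j$. Let $\Delta(Y,u)\in[0,1]$ be the distance between the law of $\pi_{j+1}(u)$ given $Y$ and the uniform law.

Given $\mathcal E_{j-1}$, both $z_j$ and the first client's message in round $j$ are functions of the first client's tables. Conditional independence has two consequences:

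- $\delta_j=\mathbb E\,\Delta(Y,z_j)$;
- the law of $z_j$ given $Y$ equals its law given $\mathcal E_{j-1}$.

Using these facts, and then the inequalities of Pinsker and Jensen, we get
$$\delta_j\le\delta_{j-1}+\frac1n\sum_u\mathbb E\,\Delta(Y,u)\le\delta_{j-1}+\sqrt{\frac1{2n}\sum_uI\big(\pi_{j+1}(u);Y\big)},$$
where $I(\cdot\,;\cdot)$ is mutual information in nats.

The entries of $\pi_{j+1}$ are independent, so the last sum is at most the entropy of $Y$. This entropy is at most $2RB+2T\ln n\le4T\sqrt n$. Since $\sqrt n\ge512T^3$, we get $\delta_j\le\delta_{j-1}+1/(16T)$. Hence $\delta_j\le1/8$ for all $j<2T$.

If $t>T/2$, then $u_t=z_{j+1}$ with $j=2t-3\ge T-1\ge R$. The transcript is then a function of $\mathcal E_j$, and the claim follows from convexity of total variation. ∎

### B.3 Completing the Proof

Suppose that an $\epsilon$-accurate protocol violates (1). Then $T\le R+2<\frac N4\ln\frac1{40\epsilon}$, so
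$$e^{-4T/N}>40\epsilon.\tag{18}$$
In particular, $T\le K/\epsilon$. The construction uses $2Tsq=O(T\eta^{-3}\ln(TB))$ coordinates. This is at most $(K/\epsilon)^{C/\rho}\log_2B$ for a suitable absolute constant $C$, so the construction fits in $\mathbb R^d$.

**Normalization.** The number $\zeta=1.01\|x^\circ\|$ does not depend on the tables. We give the clients the objectives $\zeta^{-2}F_i(\zeta x)$, which still satisfy Lemma 1.

Their average has minimizer $x^*/\zeta$, whose norm is at most one by (7) and $\epsilon<1/40$. The gradient of the average at zero therefore has norm at most $K$. The first objective is even, so its gradient at zero vanishes, and the gradient of the second has norm at most $2K$. Thus Assumptions 1 and 2 hold.

Let $\hat x$ denote $\zeta$ times the output of the protocol. Accuracy means that, for all tables,
$$\mathbb E\|\hat x-x^*\|^2\le\epsilon\zeta^2.\tag{19}$$

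**The Remaining Uncertainty.** Draw the tables uniformly and fix the seed. Then $\hat x$ is a function of the transcript $\mathcal T$.

Fix $t>T/2$, and let $X_t$ be the restriction of $x^\circ$ to layer $t$. Let $(X_t',u_t')$ be a copy of $(X_t,u_t)$ that is conditionally independent given $\mathcal T$. The vector $X_t$ is supported on $S_t(u_t)$ and has entries in $[0,\xi_t]$. So (3) gives
$$\langle X_t,X_t'\rangle\le2s\xi_t^2\big(\mathbf 1\{u_t=u_t'\}+\eta\big).$$
By Lemma 3,
$$\mathbb P(u_t=u_t')\le\mathbb E\max_u\mathbb P(u_t=u\mid\mathcal T)\le\frac1n+\frac18.$$
Since $1/n+\eta\le1/8$, it follows that
$$\mathbb E\big\|\mathbb E[X_t\mid\mathcal T]\big\|^2=\mathbb E\langle X_t,X_t'\rangle\le\frac{s\xi_t^2}2.$$

On the other hand, $\|X_t\|^2\ge s\xi_t^2$. The conditional mean minimizes the mean squared error, so every function of $\mathcal T$ estimates $X_t$ with mean squared error at least $s\xi_t^2/2$. Summing over $t>T/2$ and using (8) and (18), we obtain
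$$\mathbb E\|\hat x-x^\circ\|^2\ge\frac s2\sum_{t>T/2}\xi_t^2\ge\frac54\epsilon\|x^\circ\|^2.$$

Finally, (7) and the triangle inequality give
$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\ge\Big(\sqrt{5/4}-\sqrt{1/250}\Big)\sqrt\epsilon\,\|x^\circ\|\ge1.05\sqrt\epsilon\,\|x^\circ\|.$$
This holds for every seed. Averaging over the seed contradicts (19), because $\zeta=1.01\|x^\circ\|$. ∎

## C Proofs of Proposition 1 and Corollary 1

### C.1 Proof of Proposition 1

We first allow real-valued messages, so that one round computes $\nabla F$ at one point. All three methods start at zero.

We use the following standard result [24]. If $F$ is convex and $L_0$-smooth in a Euclidean norm, then $t$ steps of accelerated gradient descent give
$$F(x_t)-F(x^*)\le4L_0\|x_0-x^*\|^2/t^2.$$
If $F$ is also $1$-strongly convex in that norm, restarting every $\lceil4\sqrt{L_0}\rceil$ steps halves the squared distance to $x^*$ each time.

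(a) Apply this result with $L_0=K$.

(b) The entries of $D_i$ lie in $[1/\kappa,K]$. Each client rounds them down to powers of two and sends them. Their weighted average $D$ satisfies $D\preceq\nabla^2F\preceq2\kappa D$. Apply the result in the norm $(x^\top Dx)^{1/2}$, with $L_0=2\kappa$. Converting to the original norm costs a factor at most $2\kappa K$ in the squared error.

(c) Here $\kappa^{-1}\nabla^2F_1\preceq\nabla^2F\preceq\kappa\nabla^2F_1$. Let $V$ and $V_F$ be the Bregman divergences of $F_1$ and $F$, so that $V/\kappa\le V_F\le\kappa V$. After one round to compute $\nabla F(x)$, client 1 sends
$$x^+=\arg\min_z\big\{\langle\nabla F(x),z\rangle+\kappa V(z,x)\big\}.$$
As in [20], the three-point identity gives
$$\begin{aligned}0\le F(x^+)-F(x^*)&=\langle\nabla F(x),x^+-x^*\rangle+V_F(x^+,x)-V_F(x^*,x)\\&\le(\kappa-\kappa^{-1})V(x^*,x)-\kappa V(x^*,x^+).\end{aligned}$$
After $t$ such steps, $\|x_t-x^*\|^2\le K(1-\kappa^{-2})^t$.

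**Finite Precision.** In each method, an iterate is a $\mathrm{poly}(K)$-Lipschitz function of the previous iterates and of the errors in the transmitted vectors. By Assumption 1, all transmitted vectors have norm at most $(2K)^{O(R)}$. Hence $O(R\log(2K)+\log(d/\epsilon))$ bits per entry suffice to change the output by at most $\sqrt\epsilon/2$. Running each method to accuracy $\epsilon/4$ completes the proof. ∎

### C.2 Proof of Corollary 1

We have $\rho/2=1/2-1/(\sqrt\kappa+1)$ and $\sqrt\kappa\ge\ln K$. Therefore
$$N\ge e^{-1}\sqrt{K/12}\ge\sqrt K/10\ge2,\qquad\rho\ge2/3.$$
For large enough $C'$, the dimension condition of Theorem 1 holds for every $B\le2^{\sqrt d}$. Since $\epsilon\le1/1600$, inequality (1) gives
$$R+2\ge\frac{\sqrt K}{80}\ln\frac1\epsilon.$$
At least one round is needed, so $3R\ge R+2$, and the lower bound follows.

For large enough $C'$, the protocol of Proposition 1(a) sends at most $d^2$ bits per message. This gives the matching upper bound. ∎
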